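# Stochastic approximation for an arbitrary measurable regression function at almost every target value

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

An experiment at a level $x$ yields an observation with distribution $F_x$ and finite mean $M(x)$, and a root of the equation $M(x)=a$ is wanted. In the recursion of Robbins and Monro [12],

$$x_{n+1}=x_n+a_n(a-y_n), \tag{1}$$

the experimental levels themselves converge to the root $x_0$ with probability one. The classical proofs (Blum [3], Dvoretzky [6]) need $M(x)-a$ to have the sign of $x-x_0$. In several dimensions one assumes the stability of an associated differential equation; see Kushner and Yin [10].

Yamazoe [14] sought a method less dependent on the form of $M$, and drew the levels at random from a density built on dyadic intervals. He proved that this density concentrates near the roots if they are finite in number, $M$ satisfies a Lipschitz condition at each, and $M-a$ is of constant sign and separated from zero between them. The recent bisection method of Yu, Banerjee and Ritov [15] admits flat roots and jumps, but requires a single change of sign. Random search (Devroye [5]) and methods for bandits with infinitely many arms (Carpentier and Valko [4], Gong and Sellke [7]) ask little of $M$. However, they give approximate solutions and draw new levels from the whole space, so that their levels do not converge. For estimating a regression function, Stone [13] showed that no regularity is needed. We ask whether any is needed for the convergence of the levels to a root.

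For almost every target $a$, none is needed. Let the levels range over a compact metric space with a known probability measure $\mu$, and let the observations lie in $R^k$. Let $\nu$ be the distribution of $M$ under $\mu$, and $p$ the density of its absolutely continuous part. We assume only that the errors satisfy a prescribed rate of integrability; bounded variances are more than enough. One procedure, which uses no knowledge of $M$, has the following properties (Theorem 1).

* For **every measurable** $M$ and Lebesgue-almost every $a$ with $p(a)>0$, the levels converge with probability one to an **exact root**. By a choice of constants, the distribution of this root can be made arbitrarily close in total variation to the conditional distribution of $\mu$ given $M=a$.
* For **every continuous** $M$, the levels converge with probability one to a root for $\nu$-almost every $a$, even if $\nu$ is singular.

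In the first statement $M$ may be unbounded on every open set. For real observations with bounded variances, the process can be enlarged so that, at the targets of the first statement, it also gives estimates $\hat X_n$ with $|M(\hat X_n)-a|=O(n^{-1/2}(\log\log n)^2)$ with probability one (Theorem 2). This rate does not depend on the dimension of the levels.

Two converse results mark the limits. Theorem 3 gives a necessary and sufficient condition on a class of error tails for such a procedure to exist; in particular, integrability alone is not enough. Theorem 4 shows that continuity cannot be dropped from the second statement.

The difficulty is that a convergent procedure eventually stops observing outside any neighbourhood of its limit. Yet that limit must avoid an unknown null set, on which $M$ is unrelated to its nearby values. We keep Yamazoe's random levels and locally computed weights on nested cells. We replace his global normalization by a local rule, which moves the point of observation only as far as necessary and never overloads a cell.

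The slack in this rule is graded by the depth of the cell, an idea taken from the sparse tables of Itai, Konheim and Rodeh [9]. The weights rest on the classical description of conditional distributions as derivatives (cf. Pfanzagl [11]). Theorem 2 uses the early rejection of poor levels familiar from [4] and [7]; the order $n^{-1/2}$ without convergent levels appears in [4]. Theorem 3 uses rare large errors in the manner of Bahadur and Savage [1].

## 2. Notations and formulation

Let $S$ be a compact metric space and $\mu$ a Borel probability measure on it, for example a cube with Lebesgue measure. Let $\{F_x;\ x\in S\}$ be distributions on $R^k$, measurable in $x$, with finite means $M(x)$. Let $U$ have distribution $\mu$, let $Y$ have conditional distribution $F_U$, and put $Z=Y-M(U)$.

We write $\nu$ for the distribution of $M(U)$, $\lambda$ for Lebesgue measure on $R^k$, and $p$ for the density of the absolutely continuous part of $\nu$. Let $\mu_a$ be a regular conditional distribution of $U$ given $M(U)=a$. Then $\mu_a\{x;\ M(x)=a\}=1$ for $\nu$-almost every $a$. A statement true for $\nu$-almost every $a$ is also true for $\lambda$-almost every $a$ with $p(a)>0$.

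A *modulus* is a positive non-increasing function $\tau$ on $(0,\infty)$ which tends to zero at infinity. Our condition on the errors is that, for a given modulus $\tau$,

$$E[\,|Z|;\ |Z|>t\,]=O(\tau(t))\qquad (t\to\infty). \tag{2}$$

The implied constant need not be known. The choice $\tau(t)=1/\log(2+t)$ covers every family with $E|Z|^{1+\varepsilon}<\infty$ for some $\varepsilon>0$.

A *procedure* chooses each level $X_n$ as a measurable function of $a$, the earlier observations and auxiliary random variables. Given these, the observation $Y_n$ has distribution $F_{X_n}$. We now define the *basic process*. It depends on $\tau$, on a constant $0<\delta\le1$, and on a sequence $l_1,l_2,\dots$ of positive integers in which each positive integer occurs infinitely often. Put

$$c_m=1+\delta(1-2^{-m}),\qquad m=0,1,\dots .$$

**Cells.** Starting from $\{S\}$, choose successive Borel partitions by splitting each set into at most two, so that the largest diameter tends to zero. The sets of positive measure in the $m$th partition are the *cells of rank $m$*. There are at most $2^m$ of them, and each has one or two *children* of rank $m+1$. Cells of different ranks are regarded as distinct. The set $S'$ of points which belong to a cell of every rank has measure one.

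**Weights.** Translate the dyadic grids of $R^k$ by one random vector, uniform on $[0,1)^k$. Let $J_s(a)$ be the translated cube of side $2^{-s}$ containing $a$, and put

$$f_s(B)=2^{ks}\mu\{x\in B;\ M(x)\in J_s(a)\}. \tag{3}$$

Let $e_s=2^{-ks}4^{-s}/8$, and choose integers $N_s$ with

$$N_s^{-1/4}+\tau(N_s^{1/4})\le 4^{-s}e_s. \tag{4}$$

To *probe* a cell $L$ of rank $s$ is to draw $N_s$ independent levels from $\mu(\cdot\,|L)$ and take $N_s$ observations at each. Let $\hat P_L$ be the empirical distribution of the $N_s$ sample means, and put

$$\alpha_s(L)=2^{ks}\mu(L)\hat P_L(J_s(a))+4^{-s}. \tag{5}$$

Each cell will be probed at most once. We may therefore suppose all the results to be generated in advance, independently, and revealed when needed. These results and the translation form the *table*, which does not depend on $a$.

**Reserves.** Fix a positive integer $l$, called the *index*. For each *stage* $s\ge l$ and each cell $B$ of rank $m\le s$ we define

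* numbers $\alpha_s(B)$ and $D_s(B)$;
* a measure $\sigma_s^B$ on the cells of rank $s$ in $B$, with total mass $w_s(B)$;
* if $m<s$, a substochastic matrix $K_s^B$ from the cells of rank $s-1$ in $B$ to those of rank $s$ in $B$.

The dependence on $l$, $a$ and the table is suppressed. The total mass of a measure is denoted by $|\cdot|$, and all quantities at stage $l-1$ are zero.

If $m=s$, define $\alpha_s(B)$ by (5), put $D_s(B)=0$, and let $\sigma_s^B$ be the mass $c_s\min\{\alpha_s(B),l\}$ at $B$.

If $m<s$, sum over the children $B'$ of $B$ to form

$$A_s(B)=\sum\alpha_s(B'),\qquad \bar\sigma=\sum\sigma_s^{B'},\qquad W_s(B)=|\bar\sigma| .$$

Let $\bar K$ be the block diagonal matrix with blocks $K_s^{B'}$, or zero if $m=s-1$. Put

$$\begin{aligned}
D_s(B)&=D_{s-1}(B)+\bigl(w_{s-1}(B)-W_s(B)\bigr)^+,\\
\alpha_s(B)&=A_s(B)\,\mathbf 1\{D_s(B)\le 8^{m+l}\},\\
w_s(B)&=\min\bigl\{W_s(B),\ \max[\,w_{s-1}(B),\ c_m\min\{\alpha_s(B),l\}\,]\bigr\}.
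\end{aligned} \tag{6}$$

Finally let

$$u=\sigma_{s-1}^B\bar K,\qquad v=\bar\sigma-u,\qquad \pi=\min\Bigl\{1,\frac{|v|}{w_{s-1}(B)-|u|}\Bigr\},$$

$$\sigma_s^B=u+\bigl(w_s(B)-|u|\bigr)\frac v{|v|},\qquad
K_s^B(L,\cdot)=\bar K(L,\cdot)+\bigl(1-|\bar K(L,\cdot)|\bigr)\pi\frac v{|v|}. \tag{7}$$

If $v=0$, put $\pi=0$ and omit the terms containing $v$. If $v\ne0$ and $w_{s-1}(B)=|u|$, put $\pi=1$. Lemma 2 shows that these definitions are legitimate.

The *reserve* $\sigma^B_s$ is the room which $B$ offers to its parent. Its mass grows when the weight of $B$ requires it, and shrinks only when the children cannot supply it. The number $D_s(B)$ is the accumulated decrease of $w_s(B)$. We call $B$ *closed* once $D_s(B)>8^{m+l}$; after that $w_s(B)$ never grows. All quantities attached to $B$ at stage $s$ are computed from the probes of $B$ and its descendants of rank at most $s$.

**Runs.** The process is a succession of runs. The $i$th run uses the index $l_i$. It starts at the first stage $t\ge l_i$ later than all stages previously used. If $w_t(S)=0$, it ends at once. Otherwise its *position*, a cell of rank $t$, is drawn from $\sigma_t^S/w_t(S)$.

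At each following stage $s$, the run applies to its present position $L$, then to the parent of $L$, and so on towards $S$, until some cell accepts. A cell $B$ accepts with the probability $\pi$ attached to $(B,s)$, and then draws the new position from $v/|v|$. Otherwise it refuses. If $S$ refuses, the run ends. Thus $K_s^B(L,L')$ is the probability of being moved to $L'$ by $B$ or by a cell applied to before $B$.

Probes are made only when needed to start a run or to answer an application. Each application to the present position needs new probes, so the process produces an infinite sequence of levels $X_1,X_2,\dots$.

## 3. Lemmas

LEMMA 1. *Assume* (2). *For almost every table there is an $s_0$ such that*

$$|\alpha_s(L)-f_s(L)-4^{-s}|\le 4^{-s-1} \tag{8}$$

*for all $s\ge s_0$, all cells $L$ of rank $s$, and all $a$.*

PROOF. Let $\bar Z$ be the mean of $N_s$ errors at the level $U$. Truncating at $t$ and centering conditionally on $U$ gives

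$$E|\bar Z|\le tN_s^{-1/2}+2E[\,|Z|;\ |Z|>t\,].$$

With $t=N_s^{1/4}$, (2) and (4) give $E|\bar Z|=O(4^{-s}e_s)$.

Let $\gamma_s$ be the probability, given the translation, that $M(U)$ and $M(U)+\bar Z$ lie in different cubes of side $2^{-s}$. Then $E\gamma_s\le k2^sE|\bar Z|$, so $P(\gamma_s>e_s)=O(2^{-s})$. If $P_L$ is the distribution of one sample mean in the probe of $L$, then for every $a$

$$|2^{ks}\mu(L)P_L(J_s(a))-f_s(L)|\le2^{ks}\gamma_s .$$

Summing over all cubes $J$ of side $2^{-s}$, we also have $E\sum_J(\hat P_L(J)-P_L(J))^2\le1/N_s$. Hence the probability that $|\hat P_L(J)-P_L(J)|>e_s$ for some $L$ and $J$ is at most $2^s/(N_se_s^2)\le2^{-s}$. Since $2\cdot2^{ks}e_s=4^{-s-1}$, the Borel–Cantelli lemma gives (8). ∎

LEMMA 2. *For every table, target and index, a cell $B$ of rank $m\le s$ satisfies*

$$c_m\min\{\alpha_s(B),l\}\le w_s(B)\le c_ml. \tag{9}$$

*If $m<s$, then $v\ge0$ and*

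$$0\le\sigma_{s-1}^BK_s^B\le\sigma_s^B\le\sum_{B'}\sigma_s^{B'}, \tag{10}$$

$$|\sigma^B_{s-1}|-|\sigma_{s-1}^BK_s^B|=D_s(B)-D_{s-1}(B). \tag{11}$$

*Moreover $D_\infty(B)=\lim_s D_s(B)\le8^{m+l}+2l$.*

PROOF. We use induction on $s$ and, for fixed $s$, downward induction on $m$. For $m=s$, (9) holds by definition. Let $m<s$. By (9) for the children,

$$W_s(B)\ge c_{m+1}\min\{A_s(B),l\}. \tag{12}$$

Together with (6), this gives (9) for $B$.

If $m=s-1$ or $s=l$, then $u=0$. Otherwise (10), applied at the preceding stage and to the children, gives

$$u\le\sum\sigma_{s-1}^{B'}K_s^{B'}\le\bar\sigma .$$

Thus $v\ge0$. Write $w^*=\min\{w_{s-1}(B),W_s(B)\}$. We have $|u|\le w^*\le w_s(B)\le W_s(B)=|u|+|v|$, and by (7)

$$\sigma_{s-1}^BK_s^B=u+(w^*-|u|)\,v/|v| .$$

This proves (10) and (11).

The total decrease of $w_s(B)$ before $B$ is closed is at most $8^{m+l}$. From the closing stage on, $w_s(B)$ cannot increase, so by (9) it decreases by at most $2l$ more. ∎

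Closing thus limits the fluctuation of every reserve. The next lemma shows that, for most targets, it does not exhaust the reserve of $S$.

LEMMA 3. *Fix a table satisfying* (8), *an index $l\ge s_0$, and a unit cube $Q$ of the translated grid. Put $\varepsilon_l=16\,l\,8^{-l}/\delta$. Then*

$$\sum_B\lambda\{a\in Q;\ B\text{ is closed at some stage}\}\le\varepsilon_l, \tag{13}$$

$$\nu\{a\in Q;\ \inf_{s\ge l}w_s(S)=0\}\le l\varepsilon_l . \tag{14}$$

PROOF. Regard $a$ as uniformly distributed on $Q$, and let $\mathfrak F_s$ be generated by the cubes of side $2^{-s}$. All quantities at stage $s$ are $\mathfrak F_s$-measurable. For each cell $L$, the sequence $f_s(L)$ is a martingale. Hence, for $L$ of rank $s\ge l$ with children $L'$, (8) gives

$$E\Bigl[\sum\alpha_{s+1}(L')\Bigm|\mathfrak F_s\Bigr]\le f_s(L)+\tfrac58\,4^{-s}\le\alpha_s(L). \tag{15}$$

Fix $B$ of rank $m$. Say that a descendant $L$ of rank $s$ *counts for $B$* if no cell strictly below $B$ on the path to $L$ is closed at stage $s$. Then $A_s(B)$ is the sum of $\alpha_s(L)$ over these $L$; for $s=m$ we put $A_s(B)=\alpha_s(B)$. Closed cells stay closed, so (15) shows that $A_s(B)$, $s\ge\max(m,l)$, is a non-negative supermartingale. So is $G_s=\min\{A_s(B),l\}$.

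For $y>0$ let $n(y)$ be the number of stages with $w_s(B)<y<w_{s-1}(B)$. At such a stage $w_s(B)=W_s(B)$, so $G_s<y/c_{m+1}$ by (12). Between two such stages $w_s(B)$ increases to a value above $y$, and then $G_s>y/c_m$ by (6). Therefore $n(y)$ exceeds the number of upcrossings of $[y/c_{m+1},y/c_m]$ by $G_s$ by at most one.

By Doob's inequality, a non-negative supermartingale makes on average at most $y_1/(y_2-y_1)$ upcrossings of $[y_1,y_2]$. Thus

$$En(y)\le\frac{c_{m+1}}{c_{m+1}-c_m}\le\frac{2^{m+2}}\delta,\qquad
ED_\infty(B)=\int_0^{2l}En(y)\,dy\le\frac{8l\,2^m}\delta .$$

Markov's inequality at $8^{m+l}$, summed over all cells, proves (13).

Since $\nu$ may be singular, (14) needs a further argument. At the stage at which $B$ becomes closed we have $W_s(B)<w_{s-1}(B)\le c_ml$. By (12),

$$A_s(B)<l\quad\text{at that stage}. \tag{16}$$

Call $x\in S'\cap M^{-1}(Q)$ *lost* if, for the target $a=M(x)$, some cell containing $x$ becomes closed. For a lost $x$, take the first stage $s$ at which this happens, and the cell $B$ of highest rank which contains $x$ and becomes closed then. The cell $L$ of rank $s$ containing $x$ counts for $B$.

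For fixed $B,s,L$, the targets for which $B$ becomes closed at $s$ and $L$ counts for $B$ form a set $E\in\mathfrak F_s$. By (3) and (8),

$$\mu(L\cap M^{-1}(E))=\int_Ef_s(L)\,d\lambda\le\int_E\alpha_s(L)\,d\lambda .$$

Sum over $L$, use (16), and then sum over $s$ and $B$. By (13), the lost points have measure at most $l\varepsilon_l$.

Restrict $\mu$ to the points of $S'\cap M^{-1}(Q)$ which are not lost, and let $\rho$ be its image under $M$. Then $\rho\le\nu$ and $(\nu-\rho)(Q)\le l\varepsilon_l$. If $x$ is not lost and $M(x)\in J_s(a)$, then for the target $a$ no cell containing $x$ is closed at stage $s$. Consequently

$$\alpha_s(S)\ge\rho(J_s(a))/\lambda(J_s(a)).$$

The set of $a$ for which this ratio is less than $\varepsilon$ for some $s$ is a disjoint union of cubes $J\subset Q$ with $\rho(J)<\varepsilon\lambda(J)$. It therefore has $\rho$-measure at most $\varepsilon$. Hence $\inf_s\alpha_s(S)>0$ for $\rho$-almost every $a$, and (14) follows from (9). ∎

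In the next lemma, probabilities refer only to the random choices made by the runs.

LEMMA 4. *Fix a table satisfying* (8) *and a target such that $\inf_{s\ge l}w_s(S)>0$ for some index $l$. With probability one some run never ends, and there are cells $B_0\supset B_1\supset\cdots$, with $B_m$ of rank $m$, each containing all but finitely many positions and levels.*

*Further, given that a run of any index starts at a stage $t$ with $w_t(S)>0$, we have for each cell $B$ of rank $m$*

$$P(\text{this run never ends and }B_m=B)\le\frac{1+\delta}{w_t(S)}\liminf_{s\to\infty}f_s(B). \tag{17}$$

PROOF. Consider a run starting at $t$ with $w_t(S)>0$. On the event that it has not ended by stage $s$, its position has the defective distribution $\sigma_t^SK_{t+1}^S\cdots K_s^S/w_t(S)$. By (10), for every $m\le s$, this is at most

$$\frac{\sigma_s^S}{w_t(S)}\le\frac1{w_t(S)}\sum_{\operatorname{rank}B=m}\sigma_s^B . \tag{18}$$

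By (18) and (11), for $s>\max(t,m)$, the probability that the run is refused at stage $s$ by a cell of rank $m$ is at most

$$\frac1{w_t(S)}\sum_{\operatorname{rank}B=m}\bigl(D_s(B)-D_{s-1}(B)\bigr). \tag{19}$$

Taking $m=0$, the run ends with probability at most $(D_\infty(S)-D_t(S))/w_t(S)$. For the index in the hypothesis, this is less than $1/2$ for all large $t$. That index occurs infinitely often among the $l_i$, and the $i$th run starts at a stage $t\ge i$. Hence some run never ends, with probability one.

For every index and every $m$, (19) is summable in $s$ by Lemma 2. So the endless run is refused only finitely often by cells of rank $m$. Afterwards its position stays in one cell $B_m$, and it applies only to $B_m$ and its descendants. All later levels therefore lie in $B_m$.

Finally, (10), (9) and (8) show that for large $s$ the mass of $\sigma_s^S$ in $B$ is at most

$$(1+\delta)\sum_{L\subset B}\alpha_s(L)\le(1+\delta)(f_s(B)+2^{1-s}),$$

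where $L$ ranges over cells of rank $s$. Now (18) and Fatou's lemma give (17). ∎

For the rate of convergence we need one more device. Let $k=1$, and for $r=3,4,\dots$ put

$$\eta=2^{-r},\qquad q=\lceil(\log r)^{1/2}\rceil,\qquad h=q^3\eta^{-2},\qquad b=q^{1/2}\eta^{-1}.$$

In a *trial* at $x$, each observation $y$ is replaced by $\max\{-b,\min(b,y-a)\}$. Let $\Sigma_j$ be the sum of the first $j$ of these values. In the first step, the trial stops and rejects $x$ at the first $j\le h$ with $|\Sigma_j|>\eta h^{2/3}j^{1/3}$. If there is no such $j$, the second step takes $h$ new values, and accepts $x$ if and only if their mean lies in $[-\eta,\eta]$.

LEMMA 5. *Suppose that the variances of the $F_x$ are at most $V$, and write $g=M(x)-a$. There is a constant $C$ such that the following hold for all large $r$ and all $x$.*

(a) *If $|g|\le\eta/4$, then $x$ is accepted with probability at least $1/2$.*

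(b) *If $|g|>3\eta$, then the second step, if reached, accepts with probability at most $2\exp(-q^{5/2}/2)$.*

(c) *The expected number of observations is at most $C[\,1+h\eta^{3/2}+h\min\{1,(\eta/|g|)^{3/2}\}\,]$.*

PROOF. The truncated values have variance at most $V$. Let $g'$ be their mean. If $|g|\le b/2$, then $|g'-g|\le2V/b=o(\eta)$. Since truncation is monotone, it follows that for every $g$

$$|g'|\ge\min(|g|,b/2)-2V/b. \tag{20}$$

In case (a) we have $|g'|\le\eta/2$. Rejection in the first step then requires $|\Sigma_j-jg'|>\frac12\eta h^{2/3}j^{1/3}$ for some $j\le h$. By the Hájek–Rényi inequality [8], this has probability at most

$$4V\eta^{-2}h^{-4/3}\sum_{j\le h}j^{-2/3}\le12V/q^3.$$

Rejection in the second step has probability at most $4V/q^3$. This proves (a).

In case (b) we have $|g'|>2\eta$. Bernstein's inequality bounds the probability of acceptance by $2\exp\{-h\eta^2/(2V+4b\eta/3)\}$, which proves (b).

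A trial is at most twice as long as its first step, so (c) is clear for $|g|\le4\eta$. Otherwise (20) gives $|g'|\ge\frac12\min(|g|,1)\ge2\eta$. Put $j_0=h(2\eta/|g'|)^{3/2}$. For $j_0\le j\le h$, survival beyond $j$ requires $|\Sigma_j-jg'|\ge j|g'|/2$, which has probability at most $4V/(jg'^2)$. The expected length of the first step is therefore at most

$$1+j_0+4Vg'^{-2}\bigl(1+\log(h/j_0)\bigr).$$

Since $g'^{-2}=j_0(j_0/h)^{1/3}/(4q^3)$, this is $O(1+j_0)$, and (c) follows. ∎

## 4. Main theorems

THEOREM 1. *Let $\{F_x\}$ be any measurable family with finite means which satisfies* (2), *and let $X_n$ be the levels of the basic process.*

(i) *For $\nu$-almost every $a$, $X_n$ converges with probability one to a limit $X_\infty$. If $M$ is continuous, then $M(X_\infty)=a$ with probability one.*

(ii) *Without any assumption on $M$, for $\lambda$-almost every $a$ with $p(a)>0$,*

$$X_n\to X_\infty\quad\text{and}\quad M(X_\infty)=a\qquad\text{with probability one},$$

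*and the distribution of $X_\infty$ is absolutely continuous with respect to $\mu_a$.*

(iii) *For $\lambda$-almost every $a$ with $p(a)>0$,*

$$\sup_E|P(X_\infty\in E)-\mu_a(E)|\le\delta$$

*provided that $l_1$ exceeds a number depending on $\{F_x\}$, $a$ and $\delta$.*

PROOF. Since $l\varepsilon_l\to0$, Lemmas 1 and 3 show that for almost every table the hypothesis of Lemma 4 holds for $\nu$-almost every $a$. By Fubini's theorem, for $\nu$-almost every $a$ it holds for almost every table. The diameters of the $B_m$ tend to zero, so $X_n$ converges to the common point $X_\infty$ of their closures.

There are countably many cells and runs. Hence (17) shows that, with probability one,

$$\liminf_{s\to\infty}f_s(B_m)>0\qquad\text{for every }m. \tag{21}$$

In particular each $B_m$ contains points at which $M$ is arbitrarily close to $a$. This proves (i).

For a cell $B$, the measure $\mu(B\cap M^{-1}(da))$ equals $\mu_a(B)\nu(da)$. Its absolutely continuous part has density $\mu_a(B)p(a)$. By the differentiation theorem for dyadic cubes, for each translation and $\lambda$-almost every $a$,

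$$f_s(B)\to p(a)\mu_a(B)\qquad\text{for every cell }B. \tag{22}$$

By Fubini's theorem again, we may fix $a$ with $p(a)>0$ such that (22) and the hypothesis of Lemma 4 hold for almost every table. We may also suppose that $\mu_a$ is carried by $S'\cap\{M=a\}$.

Fix such a table, and a run starting at $t$ with $w_t(S)>0$. Map each point of $S'$ to the sequence of cells containing it. On the event that the run never ends, (17) and (22) bound the distribution of $(B_m)$ on every cylinder set by $(1+\delta)p(a)/w_t(S)$ times the image of $\mu_a$. The bound extends to Borel sets by the monotone class theorem. Passing from a sequence of cells to its limit point, we obtain

$$P(\text{this run never ends and }X_\infty\in E)\le\frac{(1+\delta)p(a)}{w_t(S)}\,\mu_a(E) \tag{23}$$

for every Borel set $E\subset S$. Thus $X_\infty$ avoids each $\mu_a$-null set with probability one. One such set is $\{M\ne a\}$, and this proves (ii).

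For (iii), note that $\sum\varepsilon_l<\infty$. By (13), for almost every $a$ and almost every table, no cell is ever closed when the index $l$ is large. For such $l$ we have $\alpha_s(S)=\sum_L\alpha_s(L)$, summed over all cells of rank $s$. This sum does not depend on $l$, and tends to $p(a)$ by (8) and (22). Hence for large $l$

$$\sup_{s\ge l}\alpha_s(S)<\min\bigl\{l,\ c_1\inf_{s\ge l}\alpha_s(S)\bigr\}.$$

Since $c_0=1$, (6) and (12) now give $w_{s-1}(S)<W_s(S)$ for all $s\ge l$, so that $D_\infty(S)=0$.

If $l_1=l$, the first run therefore never ends, by (19). Also $w_l(S)\ge\alpha_l(S)\to p(a)$. By (23), the distribution of $X_\infty$ given the table is at most $(1+\delta+o(1))\mu_a$ as $l_1\to\infty$. Its distance from $\mu_a$ is then at most $\delta/(1+\delta)+o(1)$. Averaging over the table and using bounded convergence gives (iii). ∎

For $k=1$ we define the *enlarged process* in rounds $r=3,4,\dots$. Round $r$ begins with one observation of the basic process, which otherwise proceeds as before and ignores all trials.

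The round then searches the cells of rank at most $q$ on the path from the latest position of the basic process to $S$, in decreasing order of rank. If there is no position yet, it searches only $S$. To search $B$ is to make trials at independent levels drawn from $\mu(\cdot\,|B)$. An acceptance ends the round. The search of $B$ is abandoned once the completed trials in it have used at least $q^3h$ observations.

Let $\hat X_n$ be the last level accepted within the first $n$ observations of the enlarged process, and an arbitrary point before the first acceptance.

THEOREM 2. *Let $k=1$, let the variances of the $F_x$ be bounded, and let $M$ be any measurable function. Take $\tau(t)=1/t$. Then* (ii) *and* (iii) *of Theorem* 1 *hold for the levels of the enlarged process. Moreover, for $\lambda$-almost every $a$ with $p(a)>0$, with probability one $\hat X_n\to X_\infty$ and*

$$|M(\hat X_n)-a|=O\bigl(n^{-1/2}(\log\log n)^2\bigr). \tag{24}$$

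PROOF. For $\lambda$-almost every $a$, the distribution function of $\nu$ has a finite derivative at $a$. Then $\mu\{|M-a|\le y\}\le C_0y$ for some $C_0$ and all $y>0$, and so

$$\int\min\{1,(\eta/|M-a|)^{3/2}\}\,d\mu\le C_0\eta\int_0^1y^{-2/3}\,dy=3C_0\eta .$$

Condition on the whole basic process, and fix $m$. By Lemma 5(c), a trial at a level drawn from $B_m$ has expected length $O(h\eta)$. By Lemma 5(a), and (21) with $s=r+2$, its probability of acceptance is at least a constant times $\eta$. By Wald's identity, the expected number of observations up to the first acceptance is at most $C_1h$ for large $r$, where $C_1$ does not depend on $r$.

Divide the trials in $B_m$ into batches, each ending with the first trial that brings its length to at least $2C_1h$. The batches are independent, and each has length at most $(2C_1+2)h$. By Markov's inequality, each contains an acceptance with probability at least $1/2$. Thus a search of $B_m$ is abandoned with probability at most

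$$2^{-\lfloor q^3/(2C_1+2)\rfloor},$$

which is summable in $r$.

For large $r$ the position is a descendant of $B_m$, and $q\ge m$. Hence every late round ends with an acceptance and makes no observation outside $B_m$. This holds for each $m$, so the levels and $\hat X_n$ converge to the limit $X_\infty$ of the basic process.

Round $r$ has $O(q^4h)=O(q^74^r)$ observations, and $O(q^4)$ of its trials reach the second step. By Lemma 5(b) and the Borel–Cantelli lemma, the level accepted in round $r$ satisfies $|M-a|\le3\cdot2^{-r}$ for all large $r$. If the $n$th observation falls in round $r+1$ and $r$ is large, then $4^r\le n=O(4^r(\log r)^{7/2})$. This gives (24). ∎

The basic process uses the modulus $\tau$. The next theorem shows that knowledge of some modulus is exactly what is needed.

THEOREM 3. *Let $S=[0,1]$ with Lebesgue measure, let $k=1$, and let $\mathcal T$ be a non-empty set of moduli. The following are equivalent.*

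(a) *There is one procedure whose levels converge with probability one to a root, for every family satisfying* (2) *with some $\tau\in\mathcal T$ and for $\lambda$-almost every $a$ with $p(a)>0$.*

(b) *There is a modulus $\tau^*$ such that $\tau=O(\tau^*)$ for every $\tau\in\mathcal T$.*

*In particular, no procedure has this property for all families with $E|Z|<\infty$.*

PROOF. Theorem 1 shows that (b) implies (a). Assume (a), and let $a$ be uniformly distributed on $(0,1)$, with binary digits $a_j$. For $j\ge3$ and $x=0.x_1x_2\cdots$ in binary notation, put

$$M_j(x)=0.x_2\cdots x_j\,x_1\,x_{j+1}x_{j+2}\cdots,\qquad M_j(1)=0 .$$

Each $M_j$ is a measure-preserving bijection of $[0,1)$. The only root of $M_j(x)=a$ is within $2^{-j}$ of $(a+a_j)/2$. Also $|M_i-M_j|\le2^{1-j}$ for $i>j$, and $M_j(x)$ tends to the fractional part of $2x$.

We shall choose integers $n_3<n_4<\cdots$ and put $H_j=2^jn_j$. For a non-empty set $I\subset\{3,4,\dots\}$, define a family of distributions by

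$$Y=M_{\min I}(x)+\sum_j\bigl(M_{j^+}(x)-M_j(x)\bigr)H_j\xi_j . \tag{25}$$

Here $j$ ranges over the elements of $I$ which have a successor $j^+$ in $I$. The $\xi_j$ are independent, equal to one with probability $1/H_j$ and to zero otherwise, and are drawn anew for each observation.

If $\max I=j$, the family has bounded errors and mean $M_j$, and involves only the $H_i$ with $i<j$. There are finitely many such $I$. By (a), we can therefore choose $n_j$ inductively so that, for all of them,

$$P\bigl(|X_{n_j}-(a+a_j)/2|>2^{1-j}\bigr)\le2^{-j}. \tag{26}$$

Let $\tau^*(t)=2^{-j}$ for $H_j\le t<H_{j+1}$, and $\tau^*(t)=1$ for $t<H_3$. Suppose that some $\tau\in\mathcal T$ is not $O(\tau^*)$. Then $I=\{j\ge3;\ \tau(H_j)\ge2^{-j}\}$ is infinite. For this $I$, the mean of (25) is the fractional part of $2x$, so $p=1$ on $(0,1)$.

This family satisfies (2) with $\tau$. Indeed, let $t\ge4$, and let $j$ be the least element of $I$ with $H_j\ge t$. Then

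$$|Z|\le1+t/2+R,\qquad R=\sum_{i\in I,\ i\ge j}2^{1-i}H_i\xi_i .$$

So $|Z|>t$ implies $|Z|\le4R$, and

$$E[\,|Z|;\ |Z|>t\,]\le16\cdot2^{-j}\le16\,\tau(H_j)\le16\,\tau(t).$$

For $j\in I$, the families given by $I$ and by $I\cap[3,j]$ can be coupled so that their first $n_j$ observations agree, except with probability at most $n_j\sum_{i\ge j}1/H_i\le2^{1-j}$. By (26) and the Borel–Cantelli lemma, $X_{n_j}-(a+a_j)/2\to0$ along $I$ with probability one. For almost every $a$, the digits $a_j$, $j\in I$, take both values infinitely often. Hence $X_n$ does not converge, contrary to (a). This proves (b).

The set of all moduli does not satisfy (b), since $\sqrt{\tau^*}$ is not $O(\tau^*)$. This gives the last assertion. ∎

Finally, parts (i) and (ii) of Theorem 1 cannot be merged into a statement for all measurable $M$ and $\nu$-almost every $a$.

THEOREM 4. *Let $S=[0,1]$ with Lebesgue measure, let $k=1$, and let the errors be standard normal. No procedure has levels which converge with probability one to a root for every bounded measurable $M$ and $\nu$-almost every $a$.*

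PROOF. Suppose that one does. Apply it to the functions $x+c$ with $c$ real. By Fubini's theorem there is a target $a$ such that, for almost every $\theta\in(0,1/2)$, the levels converge to $\theta$ with probability one when $M(x)=a+x-\theta$.

The distributions of the first $n$ steps for different $\theta$ are mutually absolutely continuous. So the points which some $X_n$ takes with positive probability form a countable set that does not depend on $\theta$. Choose $\theta$ outside this set, such that the convergence holds. With probability one no level equals $\theta$, and only finitely many levels lie in $[1/2,1]$. Hence some interval $I\subset[1/2,1]$ with rational ends is avoided with positive probability.

Now redefine $M$ to be $a$ on $I$ and $a+1$ at $\theta$. Then $\nu(\{a\})>0$. With positive probability the course of the procedure is unchanged, and the levels converge to $\theta$, which is no longer a root. ∎

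*Remark 1.* Let $\beta_n$ be the conditional distribution of $X_{n+1}$ given the past. If $X_n\to X_\infty$ with probability one, then for each continuous $\varphi$ we have $\int\varphi\,d\beta_n\to\varphi(X_\infty)$ with probability one. This follows from the dominated convergence theorem for conditional expectations along increasing $\sigma$-fields [2]. Thus $\beta_n$ converges in law to a single point, which is the criterion proposed in [14].

*Remark 2.* The condition $p(a)>0$ cannot be removed. There is a $\lambda$-null set $N$ with $\nu(\{p=0\}\setminus N)=0$. Hence, after a change of $M$ on a $\mu$-null set, the equation has no root at all for $\lambda$-almost every $a$ with $p(a)=0$.

*Remark 3.* The exceptional set of targets depends on the family $\{F_x\}$. The theorems therefore do not replace those of [14] and [15], which apply to a prescribed target under conditions on $M$. No rate is asserted for the distance between $X_n$ and $X_\infty$, and the sample sizes (4) are chosen for simplicity of proof rather than for practical use.

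## References

[1] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems, *Ann. Math. Statist.*, **27**, 1115–1122.

[2] Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information, *Ann. Math. Statist.*, **33**, 882–886.

[3] Blum, J. R. (1954). Approximation methods which converge with probability one, *Ann. Math. Statist.*, **25**, 382–386.

[4] Carpentier, A. and Valko, M. (2015). Simple regret for infinitely many armed bandits, arXiv:1505.04627.

[5] Devroye, L. P. (1976). On the convergence of statistical search, *IEEE Trans. Systems Man Cybernet.*, **6**, 46–56.

[6] Dvoretzky, A. (1956). On stochastic approximation, *Proc. Third Berkeley Symp. Math. Statist. Probab.*, **1**, 39–55.

[7] Gong, X.-Y. and Sellke, M. (2023). Asymptotically optimal pure exploration for infinite-armed bandits, arXiv:2306.01995.

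[8] Hájek, J. and Rényi, A. (1955). Generalization of an inequality of Kolmogorov, *Acta Math. Acad. Sci. Hungar.*, **6**, 281–283.

[9] Itai, A., Konheim, A. G. and Rodeh, M. (1981). A sparse table implementation of priority queues, *Lecture Notes in Computer Science*, **115**, 417–431.

[10] Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, New York.

[11] Pfanzagl, J. (1979). Conditional distributions as derivatives, *Ann. Probab.*, **7**, 1046–1050.

[12] Robbins, H. and Monro, S. (1951). A stochastic approximation method, *Ann. Math. Statist.*, **22**, 400–407.

[13] Stone, C. J. (1977). Consistent nonparametric regression, *Ann. Statist.*, **5**, 595–620.

[14] Yamazoe, S. (1972). A random observation process for stochastic approximation, *Ann. Inst. Statist. Math.*, **24**, 309–317.

[15] Yu, Y., Banerjee, M. and Ritov, Y. (2025, revised 2026). The root finding problem revisited: beyond the Robbins–Monro procedure, arXiv:2508.17591.
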